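# Soliton Rhythms in Neuronal Networks with Global Inhibition and Coupling Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what happens when one burst circulating in the delay loop of a globally inhibitory network catches up with another. We study singular solutions of the network of Ryu and Campbell under three assumptions: the inhibitory cell relays its input, inhibition is strong, and the excitatory cells are *lossless*, repaying time spent under inhibition with equal time spent active. Each excitatory cell then acts as the carrier of the box–ball system, and the bursts are solitons. We solve the resulting delay equation for all initial data with finitely many switches. Apart from rest and antiphase oscillations, every solution is given by a tropical theta function with $k$ conserved burst lengths. If these lengths lie in the rebound range of the cells, then excitatory cells that start in the active phase synchronize exactly within two round trips. For $k\ge2$ and almost all lengths, the synchronous rhythm is quasi-periodic and not periodic. Two results go beyond lossless cells. For two bursts and long delays, synchronous singular solutions with infinitely many overtakings exist for an open set of cell models. In an explicit parameter limit, the smooth model of Ryu and Campbell follows the soliton solutions on bounded time intervals.

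## 1. Introduction

Many neuronal rhythms are produced by a loop. An inhibitory population silences an excitatory one, the excitatory cells fire by rebound when released, and their firing restarts the inhibition. Rubin and Terman analyzed synchronous and clustered solutions of such *globally inhibitory networks* by geometric singular perturbation methods [2, 3]. Ryu and Campbell [1] added explicit delays $\tau_E$ and $\tau_J$ to the excitatory and inhibitory synapses. They constructed synchronous periodic solutions in which one burst travels around the loop, and attributed their stability to compression of trajectories along the slow branches.

A long delay can hold several pulses at once, which is a familiar source of multistability [4, 5]. Pulses in excitable systems with delayed feedback are often called temporal dissipative solitons [6]. Their shape is fixed by the equations, and they repel or attract their neighbors [7, 8]. Pulses that cross have been found in mass-conserving reaction–diffusion media [9]. We know of no earlier result in which the bursts of a delayed neuronal network scatter as the solitons of an integrable system.

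The period found in [1] is $\tau_a^J+\tau_E+\tau_J$, where $\tau_a^J$ is the duration of the inhibitory burst. This duration enters because rebound is triggered by the *end* of inhibition. A short burst should therefore go around the loop faster than a long one, provided that the cells preserve burst durations. This raises two questions. What happens when the short burst catches up? And do cells that preserve durations still synchronize?

We answer both for the lossless networks defined by hypotheses (H1)–(H3) below.

- The loop is governed by a scalar delay equation, which we solve completely (Theorem 3.1).
- If the conserved lengths lie in the rebound range, initially active cells synchronize exactly in finite time (Theorem 3.2).
- Bursts pass through each other. For almost all lengths whose sum is at most half the total delay, $k$ bursts reappear infinitely often, with their exact lengths, in each of the $k!$ orders (Theorem 3.3).

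Losslessness is a special property. We therefore also prove that perpetual overtaking of two bursts occurs, at long delays, for an open set of cell models (Theorem 3.4). We further show that the soliton solutions are finite-time limits of solutions of the smooth model in [1] (Theorem 4.1).

The key observation is that a rebound cell implements the carrier [11] of the box–ball system of Takahashi and Satsuma [10]; see [12] for that system on the real line. Our solution method is borrowed from this theory. Shrinking all intervals and deleting those of length zero is a continuous form of 10-elimination [13]. Our period matrix is the analogue of the one found by Kuniba and Sakamoto for the periodic box–ball system [14]; see also [15]. A delay loop imposes a helical boundary condition rather than a periodic one, so we give a direct proof for this case. Birational counterparts of this boundary condition are studied in [16]. The delay box–ball system of [17] is a different model, in which the update rule itself is delayed.

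Section 2 describes the network and our hypotheses. Section 3 contains the analysis of singular solutions. Section 4 treats the smooth model and a worked example, and Section 5 discusses the scope of the results.

## 2. The Models

### 2.1. Single cells

In slow time, an uncoupled cell obeys
$$\epsilon x'=f(x,y),\qquad y'=g(x,y).$$
We keep the standing assumptions of [1]. The $x$-nullcline is cubic, with $f>0$ above it. The $y$-nullcline is a decreasing curve, with $g>0$ below it. The two meet once, on the left branch of the cubic. A cell is *silent* on a left branch and *active* on a right branch. We call an active phase a *burst*.

### 2.2. Synaptic coupling and network architecture

There are $N$ identical $E$-cells and one $J$-cell:
$$
\begin{aligned}
\epsilon x_i'&=f(x_i,y_i)-g_{inh}\,s(x_J(t-\tau_J))(x_i-x_{inh}), & y_i'&=g(x_i,y_i),\\
\epsilon x_J'&=f_J(x_J,y_J)-g_{exc}\,s_{tot}\,(x_J-x_{exc}), & y_J'&=g_J(x_J,y_J).
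\end{aligned}
$$
Here $s_{tot}=\frac1N\sum_i s(x_i(t-\tau_E))$. Until Section 4, $s$ is a Heaviside function, equal to $1$ on active cells and $0$ on silent ones. The delays are nonnegative and are measured in slow time. We put $\tau=\tau_E+\tau_J>0$.

Let $C_0$ and $C_1$ be the cubics of an $E$-cell without and with inhibition. As in [1], $y_L(s)$ and $y_R(s)$ are the heights of the left and right knees of $C_s$, and $y_F(s)$ is the height of the fixed point on its left branch. The slow flows on the two branches are $y'=G_L(y,s)$ and $y'=G_R(y,s)$. The knees $y_L^J$, $y_R^J$ of the $J$-cell decrease with $s_{tot}$.

In a *singular solution*, each cell follows the slow flow on its branch. A silent cell jumps up as soon as it is at or above its current left knee. An active cell jumps down as soon as it is at or below its current right knee.

### 2.3. Lossless networks

We use three hypotheses.

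**(H1) The $J$-cell is a relay.** The variable $y_J$ starts in a compact interval $I_J\subset\big(y_L^J(1/N),\,y_R^J(0)\big)$ that it cannot leave.

**(H2) Inhibition is strong.** There is a level $y^*$ with $y_L(0)<y^*<\min\{y_F(1),y_R(1)\}$.

**(H3) The $E$-cells are lossless.** We have $y_F(0)=y_R(0)$, and $G_L(y,1)=-G_R(y,0)$ for $y_R(0)\le y\le y^*$.

By (H1), the $J$-cell is active at time $t$ exactly when some $E$-cell was active at time $t-\tau_E$. Hypothesis (H2) includes the rebound condition $y_F(1)>y_L(0)$ of [1]. Define the *load* of an $E$-cell by
$$W=\int_{y_R(0)}^{y}\frac{dz}{G_L(z,1)} .$$
Let $w_-$ and $w_+$ be the loads at $y_L(0)$ and $y^*$. We call $(w_-,w_+)$ the *rebound range*. While $0\le W<w_+$, a lossless cell follows three rules.

1. Under inhibition it is silent, and $W'=1$.
2. If released with $W>w_-$, it jumps up. While it is active, $W'=-1$.
3. If it reaches $W=0$, it jumps down to its fixed point and stays there until inhibition returns.

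**Example 2.1.** Take $f=f_J=3x-x^3+y$, as in [1]. Let $g_{inh}=g_{exc}=1$, $x_{inh}=-50$, $x_{exc}=8N$, and let the synaptic threshold be $-1/2$. Put
$$g=g_0:=-\chi\Big(x+2+\frac{y+2}{62}\Big),\qquad g_J=-4-\tanh(x+2)-y,$$
where $\chi$ is smooth, odd and nondecreasing, $\chi'(0)>0$, and $\chi=1$ on $[1/2,\infty)$.

Since $y_L^J(1/N)\le-6$ and $y_R^J(0)=-2$, (H1) holds with $I_J=[-5,-3]$. The cubic $C_0$ is $y+2=(x+2)(x-1)^2$, so $y_F(0)=y_R(0)=-2$ and $y_L(0)=2$. The cubic $C_1$ is $y=x^3-2x+50$. Its right knee is above $48$, and its left branch has $x\le-3$ for $y\le29$. Hence $G_L(y,1)=1=-G_R(y,0)$ for $-2\le y\le29$. Thus (H2) and (H3) hold, with $W=y+2$, $w_-=4$ and $w_+=31$.

## 3. Model Analysis

We first derive and solve a scalar equation for synchronous activity. We then return to the $N$ cells, describe collisions, and finally drop (H3).

### 3.1. The loop equation

Let $u(t)\in\{0,1\}$ be the activity of the $E$-cells in a synchronous solution. By (H1), the inhibition they receive is $u(t-\tau)$. As long as the three rules apply, $W'=u(t-\tau)-u(t)$. Hence, for a constant $c\ge0$,
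$$
\begin{gathered}
W(t)=c-\int_{t-\tau}^t u\ \ge 0,\\
u(t)+u(t-\tau)\le1,\quad\text{with equality if }W(t)>0.
\end{gathered}\tag{1}
$$
We call (1) the *loop equation*. We consider right-continuous $u:\mathbb R\to\{0,1\}$ with finitely many switches in bounded intervals.

By right-continuity, (1) implies that $u(t)=1$ exactly when $u(t-\tau)=0$ and $W(t)>0$. So $u|_{[-\tau,0)}$ and $W(0)\ge0$ determine a unique forward solution, by steps. Equation (1) is invariant under time reversal, up to values at switching times. The solution therefore extends uniquely backward as well.

A solution is *idle* at $t$ if $u(t)=u(t-\tau)=0$. A solution that is never idle satisfies $u(t)=1-u(t-\tau)$ and has period $2\tau$. We call it *saturated*. The antiphase rhythm of [1, Corollary 3.2] has this form. If $c=0$, then $u\equiv0$. It remains to find the unsaturated solutions with $c>0$.

Every solution has the following property:
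$$u\text{ jumps up at }t+\tau\iff u\text{ jumps down at }t. \tag{2}$$
Indeed, if $u$ jumps down at $t$, then $u=0$ and $W$ increases just before $t+\tau$, so $u(t+\tau)=1$. Conversely, if $u$ jumps up at $t+\tau$, then $W>0$ nearby, and the equality in (1) gives a jump down at $t$.

If $c>0$, there is at least one burst, and no burst is longer than $\tau$. By (2), the bursts $[a_n,b_n)$ can be indexed by $n\in\mathbb Z$, and there is an integer $k\ge1$ with
$$a_{n+k}=b_n+\tau\qquad\text{for all }n. \tag{3}$$

We must also allow intervals of length zero. For a nondecreasing sequence $(t_j)_{j\in\mathbb Z}$ tending to $\pm\infty$, write
$$a_n=t_{2n},\qquad b_n=t_{2n+1},\qquad A_n=b_n-a_n,\qquad S_n=a_{n+1}-b_n .$$
Its *signal* $u$ is the indicator of $\bigcup_n[a_n,b_n)$. A *tie* is an equality $t_j=t_{j+1}$. We call the sequence a *$(k,\tau,c)$-train* if it satisfies (3) and
$$\min\{\,S_n-A_{n+k},\ \ c-A_{n+1}-\dots-A_{n+k}\,\}=0\qquad\text{for all }n. \tag{4}$$
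Equation (3) alone gives
$$S_n-A_{n+k}=a_{n+1}+\tau-b_{n+k}=S_{n+k}-A_{n+1}. \tag{5}$$

**Lemma 3.1.** *A sequence satisfying (3) is a $(k,\tau,c)$-train if and only if its signal solves (1). In that case the signal is unsaturated exactly when some $S_n-A_{n+k}$ is positive, and*
$$\sup W=\sup_n\,(c-A_{n+1}-\dots-A_{n+k-1}).$$

*Proof.* Either condition implies $b_{n+k}\le a_{n+1}+\tau$. For (4), this follows from (5). For (1), note that otherwise $u(t)=u(t-\tau)=1$ on $[a_{n+1}+\tau,b_{n+k})$.

The line is therefore divided into the consecutive intervals
$$[a_{n+k},b_{n+k}),\qquad[b_{n+k},a_{n+1}+\tau),\qquad[a_{n+1}+\tau,a_{n+k+1}).$$
On these, $(u(t),u(t-\tau))$ equals $(1,0)$, $(0,0)$ and $(0,1)$. So $W$ decreases, is constant, and increases. Since $b_n\le b_{n+k}-\tau\le a_{n+1}$,
$$W(b_{n+k})=c-A_{n+1}-\dots-A_{n+k}.$$
Now (1) says that this number is nonnegative, and vanishes whenever the middle interval is nonempty. That is (4). The last two assertions follow from the same division of the line. ∎

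### 3.2. Soliton solutions

For $\ell_1\ge\dots\ge\ell_k\ge0$, define
$$p_i=\tau+\ell_i-2\sum_{j=1}^k\min(\ell_i,\ell_j),\qquad \Omega_{ij}=p_i\delta_{ij}+2\min(\ell_i,\ell_j).$$
We assume
$$\ell_1+2(\ell_2+\dots+\ell_k)<\tau, \tag{6}$$
which says that $p_1>0$. Since $p_{i+1}-p_i=(2i-1)(\ell_i-\ell_{i+1})$, all $p_i$ are then positive. The matrix $(\min(\ell_i,\ell_j))$ is positive semidefinite, so $\Omega$ is positive definite.

For $\xi\in\mathbb R^k$, put
$$
\begin{gathered}
q(m)=\tfrac14\,m\cdot\Omega m+\tfrac14\sum_{m_i\text{ odd}}p_i,\\
F(j)=\min_{m\in\mathbb Z^k,\ |m|=j}\{\xi\cdot m+q(m)\},\qquad t_j=F(j+1)-F(j).
\end{gathered}\tag{7}
$$
Here $|m|=m_1+\dots+m_k$ is the signed sum. The function $F$ is of tropical theta type. We write $\mathbf 1=(1,\dots,1)$.

**Theorem 3.1.** *The unsaturated solutions of (1) with $c>0$ are exactly those whose switching times are given by (7), for some $k\ge1$, some $\ell_1\ge\dots\ge\ell_k>0$ satisfying (6), and some $\xi\in\mathbb R^k$. Moreover:*

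*(i) $c=\ell_1+\dots+\ell_k$, $\sup W=\ell_1$, and the shortest active or silent phase has length $\ell_k$;*

*(ii) $k$ and the $\ell_i$ are determined by the solution and are unchanged by time translation;*

*(iii) if the $\ell_i$ are distinct, then $\xi$ identifies the solutions with these values bijectively with the torus $\mathbb R^k/\Omega\mathbb Z^k$, and time evolution is the linear flow $\xi\mapsto\xi-t\mathbf 1$.*

We call the $\ell_i$ the *soliton lengths*. The proof builds all trains from two operations. For these, define
$$n_a(t)=\max\{n:a_n\le t\},\qquad n_b(t)=\max\{n:b_n\le t\}.$$
Then $u=n_a-n_b$, and (3) is equivalent to $n_a(t+\tau)=n_b(t)+k$. Conversely, two nondecreasing, right-continuous, integer-valued functions define a sequence $(t_j)$ whenever they tend to $\pm\infty$ and their difference lies in $\{0,1\}$.

**Lemma 3.2.** *Let $(t_j)$ be a $(k,\tau,c)$-train.*

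*(a) (Stretching by $d$.) The sequence $t_j+(j+\frac12)d$ satisfies (3) and (4) with parameters $(k,\ \tau+(2k-1)d,\ c+kd)$. The numbers $S_n-A_{n+k}$ are unchanged, and the numbers $c-A_{n+1}-\dots-A_{n+k-1}$ increase by $d$.*

*(b) (Insertion and deletion.) Adding $\lfloor(t-z)/\tau\rfloor$ to both $n_a$ and $n_b$ gives a $(k+1,\tau,c)$-train with the same signal. If $k\ge2$ and there is a tie at time $z$, subtracting it gives a $(k-1,\tau,c)$-train with the same signal.*

*(c) The number $\rho_n=\min\{S_n,A_{n+1},S_{n+1},\dots,S_{n+k-1},A_{n+k}\}$ does not depend on $n$.*

*Proof.* (a) Every $A_n$ and $S_n$ increases by $d$, and $a_{n+k}-b_n$ is a sum of $2k-1$ of them.

(b) Insertion keeps $u$ and raises $k$ by one in (3), so Lemma 3.1 applies.

For deletion, let $e(t)$ be the smaller of the jumps of $n_a$ and $n_b$ at $t$. The jump of $n_a$ at $t+\tau$ is $e(t+\tau)$, plus one if $u$ jumps up there. The jump of $n_b$ at $t$ is $e(t)$, plus one if $u$ jumps down there. These jumps are equal by (3), so (2) gives $e(t+\tau)=e(t)$.

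A tie at $z$ thus gives $e\ge1$ on $z+\tau\mathbb Z$. Both functions therefore remain nondecreasing after the subtraction, and they satisfy (3) with $k-1$. They still tend to $\pm\infty$, since for the new functions
$$n_a(t+2\tau)-n_a(t)=2(k-1)-u(t)-u(t+\tau)\ge1.$$
Lemma 3.1 applies again.

(c) By (4) and (5), $S_{n+k}\ge A_{n+1}$ and $S_n\ge A_{n+k}$.

If the first entry of (4) vanishes at index $n+1$, then $A_{n+k+1}=S_{n+1}$. Otherwise
$$A_{n+2}+\dots+A_{n+k+1}=c\ge A_{n+1}+\dots+A_{n+k},$$
so $A_{n+k+1}\ge A_{n+1}$. Hence $\rho_{n+1}\ge\rho_n$.

The same alternative at index $n$ gives $A_{n+1}=S_{n+k}$ or $A_{n+1}\ge A_{n+k+1}$. Hence $\rho_n\ge\rho_{n+1}$. ∎

*Proof of Theorem 3.1.* We show by induction on $k$ that (7), with $\ell_k=0$ allowed, gives exactly the trains with unsaturated signal. We also show that (i) holds, with $\ell_k=\min_j(t_{j+1}-t_j)$. The trains without ties are then those with $\ell_k>0$, and Lemma 3.1 gives the first assertion and (i).

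**Step 1: one soliton.** Let $\phi_i(m)=\xi_im+\frac12p_i\lceil m^2/2\rceil$. Its successive differences run through $\xi_i+p_i(\mathbb Z+\frac12)$, taking each value twice. We have
$$\xi\cdot m+q(m)=\sum_i\phi_i(m_i)+\tfrac12\sum_{i,j}\min(\ell_i,\ell_j)m_im_j .$$
For $k=1$, (7) gives $A_n=\ell_1$ and $S_n=p_1+\ell_1=\tau$, with an arbitrary time origin. On the other hand, (3) and (4) give $S_n=\tau$ and $A_n=\min(\tau,c)$, and the signal is unsaturated when $c<\tau$. The two families agree, and (i) holds.

**Step 2: the formula gives trains.** Let $k\ge2$. Put $\hat\ell_i=\ell_i-\ell_k$ for $i<k$, and $\hat\tau=\tau-(2k-1)\ell_k=p_k$. Substitution shows that $\hat p_i=p_i$. Let $\hat F$ be defined by (7) from these data and $\hat\xi=(\xi_1,\dots,\xi_{k-1})$. Then
$$F(j)=\tfrac12\ell_kj^2+\min_{m\in\mathbb Z}\{\hat F(j-m)+\phi_k(m)\}. \tag{8}$$

By induction, the differences of $\hat F$ form a train, so $\hat F$ is convex. The minimum in (8) is an infimal convolution of convex sequences. It is convex, and its Legendre transform is the sum of the two Legendre transforms. The right derivative of $\max_j(jt-\hat F(j))$ is $\hat n_a(t)+\hat n_b(t)+2$. The corresponding derivative for $\phi_k$ is $2\lfloor(t-\xi_k)/\hat\tau+\frac12\rfloor$.

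Thus the minimum in (8) performs an insertion with $z=\xi_k-\hat\tau/2$. The term $\frac12\ell_kj^2$ then stretches by $\ell_k$. By Lemmas 3.1 and 3.2, the result is an unsaturated train with delay $\tau$, with $c=\sum\ell_i$ and with $\sup W=\ell_1$. The insertion creates ties, so the least difference after stretching is $\ell_k$.

**Step 3: every train is obtained.** Take an unsaturated train with $k\ge2$. By Lemma 3.2(c), its differences attain a minimum $\rho$. Stretching by $-\rho$ gives a nondecreasing sequence with a tie.

By (3), its delay $\hat\tau$ is at least each of its gaps $S_n$, and hence at least each $S_n-A_{n+k}$. One of the latter is positive, so $\hat\tau>0$. The sequence therefore tends to $\pm\infty$ and is an unsaturated train.

Delete at a tie $z$ and apply the induction hypothesis. By (8), the original train is given by (7) with $\ell_k=\rho$, $\ell_i=\hat\ell_i+\rho$ and $\xi_k=z+\hat\tau/2$.

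**Step 4: proof of (ii).** The solution determines $k$ by (3) and $\ell_k$ by (i). Stretch its switching times by $-\ell_k$. Insertions do not change a signal, so by (8) the new signal is either zero or is given by (7) with the positive numbers among the $\ell_i-\ell_k$. Repeating this procedure recovers all the lengths. It does not depend on the origin of time.

**Step 5: proof of (iii).** Replacing $\xi$ by $\xi-t\mathbf1$ subtracts $t$ from every switching time. For $n\in\mathbb Z^k$,
$$q(m+2n)=q(m)+n\cdot\Omega m+n\cdot\Omega n .$$
Hence replacing $\xi$ by $\xi+\Omega n$ replaces $t_j$ by $t_{j+2|n|}$, which leaves $u$ unchanged.

Conversely, suppose that $\xi$ and $\xi'$ give the same signal. After adding a lattice vector, we may assume that they give the same indexed sequence. We claim that $\xi'-\xi=\Omega n$ with $|n|=0$. This is clear for $k=1$.

For $k\ge2$, stretch by $-\ell_k$. The train of $\hat F$ has no ties, because $\ell_{k-1}>\ell_k$. So the ties lie exactly at $\xi_k+p_k(\mathbb Z+\frac12)$, and $\xi_k'-\xi_k\in p_k\mathbb Z$. The last coordinate of $\Omega(e_k-e_{k-1})$ is $p_k$, so we may assume $\xi'_k=\xi_k$.

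The two trains then agree after deletion. By induction, $\hat\xi'-\hat\xi=\hat\Omega\hat n$ with $|\hat n|=0$. Since $\Omega(\hat n,0)=(\hat\Omega\hat n,0)$ for such $\hat n$, the claim follows. ∎

**Remark 3.1.** The flow on the torus has frequency vector $\nu=\Omega^{-1}\mathbf1$. From (7), $F(j)=j^2/(4\sum\nu_i)+O(|j|)$. By convexity, the mean time between burst onsets is $1/\sum\nu_i$. For $k=1$ this is $\ell_1+\tau_E+\tau_J$, the period formula of [1].

**Remark 3.2.** Write $a_n=Z_n-Z_{n-1}$. Then (4) becomes
$$Z_{n+2k}+Z_n=\min\{Z_{n+2k-1}+Z_{n+1}+2\tau,\ \ 2Z_{n+k}+c+k\tau\}.$$
This is the tropical form of a recurrence in [16, Section 3]. For two bursts it is the tropical Somos-4 recurrence.

### 3.3. Synchronization of the $E$-cells

Initial data for the network consist of the states at $t=0$ and the earlier activities, which we assume have finitely many switches. By (H1), they determine the inhibition $v(t)$ that the $E$-cells receive for $0\le t<\tau$.

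**Theorem 3.2.** *Suppose that*

*(i) (H1)–(H3) hold,*

*(ii) all $E$-cells are active at $t=0$, with loads $w_+>W_1(0)\ge\dots\ge W_N(0)>0$, and*

*(iii) the solution $(u,W)$ of (1) with $u(t-\tau)=v(t)$ on $[0,\tau)$ and $W(0)=W_1(0)$ is unsaturated, and all its soliton lengths lie in $(w_-,w_+)$.*

*Then cell 1 has activity $u$ and load $W$ for all $t\ge0$, and the $E$-cells always jump up together. For $t\ge2\tau$, all $E$-cells are in exactly the same state.*

*Proof.* Suppose that the inhibition equals $u(t-\tau)$ on $[0,T)$, as it does for $T=\tau$. By (ii) and (H2), it is off at $t=0$. By Theorem 3.1(i), each later interval of inhibition lasts at least $\ell_k>w_-$. So every cell has load above $w_-$ at every release, and jumps up.

Each load therefore increases at rate one under inhibition, and otherwise decreases at rate one until it reaches zero. This rule preserves order, so
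$$0\le W_i\le W_1=W\le\ell_1<w_+.$$
In particular, the rules of Section 2.3 never cease to apply. Cell $i$ is active only when cell 1 is. By (H1), the inhibition equals $u(t-\tau)$ on $[0,T+\tau)$, and by induction it does so for all $t\ge0$.

At a zero of $W$, all loads vanish, and the cells coincide from then on. Suppose that $W>0$ on $[0,2\tau]$. Then $u(t)=1-u(t-\tau)$ there, so $u$ on $[\tau,2\tau)$ repeats $u$ on $[-\tau,0)$. By uniqueness in both directions of time, the solution is $2\tau$-periodic and saturated. This contradicts (iii). ∎

Applying the theorem at the start of a burst gives the following.

**Corollary 3.1.** *Under (H1)–(H3), every solution in Theorem 3.1 with lengths in $(w_-,w_+)$ is the activity of a synchronous singular solution. Such solutions with $k$ distinct lengths exist whenever $\tau>(2k-1)w_-$.*

**Remark 3.3.** Two cells that are both inhibited, or both active, keep a constant difference of loads. Synchronization here comes entirely from the cells' waiting for each other at the fixed point.

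### 3.4. Collisions

Soliton lengths can be seen directly when the bursts are far enough apart. We say that bursts $1,\dots,k$ of a $(k,\tau,c)$-train are *separated* if
$$S_n>A_n\quad(1\le n<k),\qquad b_k-a_1<\tau .$$
The same definition applies to any $k$ consecutive bursts.

**Theorem 3.3.** *Fix $\tau>0$ and $k\ge2$, and consider solutions of (1) satisfying (3).*

*(i) If $k$ consecutive bursts are separated, then the solution is unsaturated, and their durations are its soliton lengths in some order.*

*(ii) For Lebesgue almost every $\ell$ satisfying (6), every solution with lengths $\ell$ has a dense forward orbit in its $k$-dimensional torus. In particular, none of them is periodic.*

*(iii) If $\ell$ is as in (ii) and $2\sum\ell_i\le\tau$, then each of these solutions contains, at arbitrarily late times, $k$ separated bursts with durations $\ell_1,\dots,\ell_k$ in any prescribed order.*

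*Proof.* (i) We argue by induction on $k\ge1$, allowing ties. By (5), $b_k-a_1<\tau$ is equivalent to $S_0>A_k$, so the signal is unsaturated. Lemma 3.2(c) gives
$$\ell_k=\rho_0=\min(A_1,\dots,A_k),$$
which settles $k=1$.

For $k\ge2$, stretch by $-\ell_k$. This preserves separation and reduces one of the $k$ bursts to a point $z$. The progression $z+\hat\tau\mathbb Z$ meets the new interval $[a_1,b_k]$ only at $z$, because that interval is shorter than $\hat\tau$. Deletion therefore leaves the other $k-1$ bursts consecutive and separated. Their durations are the $\hat\ell_i$ by induction, and $\ell_i=\hat\ell_i+\ell_k$.

(ii) On the cone $\ell_1>\dots>\ell_k>0$, we have $\Omega=\tau I+B(\ell)$, where $B$ is linear and $B(\ell)\mathbf1=\ell$. Hence $\nu$ is a rational function of $\ell$, and
$$\nu=\tau^{-1}\mathbf1-\tau^{-2}\ell+O(\|\ell\|^2).$$
For each nonzero $n\in\mathbb Z^k$, the rational function $n\cdot\nu$ is thus not identically zero, and it vanishes only on a null set. Outside the union of these sets, the frequencies are rationally independent. Kronecker's theorem and Theorem 3.1(iii) give (ii).

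(iii) Place bursts of the given lengths inside $(-\tau,0)$ in the prescribed order, with each gap slightly longer than the burst before it. They fit because $2\sum\ell_i\le\tau$. Take $W(0)=0$. The next burst begins at $b_1+\tau$, so (3) holds with this $k$. By (i), the solution lies on the torus of $\ell$.

Each $t_j$ in (7) is continuous in $\xi$. Separation is an open condition, and by (i) the order of the distinct lengths is locally constant where it holds. So the prescribed arrangement occurs near $t=0$ on a nonempty open subset of the torus. A dense forward orbit of the linear flow enters this set at arbitrarily late times. ∎

**Remark 3.4.** By part (i), hypothesis (iii) of Theorem 3.2 holds whenever $u$ has $k$ separated bursts with durations in $(w_-,w_+)$. These are strict inequalities, so no tuning of the initial data is needed.

### 3.5. Cells that are not lossless

We now keep the network of Example 2.1 but allow $g$ to vary. We measure the distance between functions $g$ that satisfy the assumptions of Section 2.1 in the uniform norm on $[-4,4]\times[-3,29]$. Consider two boxes of triples (burst, gap, burst):
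$$B_{in}=[19.5,20.5]\times[30,45]\times[9.5,10.5],\qquad B_{out}=[9,11]\times[50,90]\times[19,21].$$
The long burst comes first in $B_{in}$ and second in $B_{out}$.

**Theorem 3.4.** *Every neighborhood of $g_0$ contains a nonempty open set $\mathcal G$ for which there is a $\tau_0$ with the following property. Let $g\in\mathcal G$ and $\tau\ge\tau_0$. Suppose that the $E$-cells start at rest, and that the inhibition on $[0,\tau)$ consists of two intervals forming a triple in $B_{in}$. Then the synchronous singular solution fires forever, and for infinitely many $n$,*
$$(A_n,S_n,A_{n+1})\in B_{in},\qquad (A_{n+20},S_{n+20},A_{n+21})\in B_{out}.$$

*Proof.* Write $W=y+2$. For $g$ near $g_0$, the speed $W'$ is near $1$ under inhibition and near $-1$ in the active phase. The load of an idle cell stays near $0$. Every release below occurs with $W>4$ and evokes one burst. So (3) and (5) hold with $k=2$, and
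$$S_n+A_{n+1}+S_{n+1}=\tau. \tag{9}$$

**Collision.** Suppose that a triple $(A,S,A')$ reaches an idle cell as inhibition and is followed by a long gap. For $g=g_0$, the rules of Section 2.3 give the response
$$\Phi(A,S,A')=(m,\ S+A'-m,\ A+A'-m),\qquad m=\min(A,S).$$
This is valid when the durations exceed $4$ and the load stays below $31$. By the estimates on the speeds, the response for $g$ tends to $\Phi$ as $g\to g_0$, uniformly on compact sets of such triples.

Take $(L,S,l)\in B_{in}$ and put $\Delta=L-l\in[9,11]$. While the gap is at least $L$, the map $\Phi$ only shortens it by $\Delta$. After at most three steps, the gap has a value $S^*\in[l,L)$. The next two steps are
$$(L,S^*,l)\mapsto(S^*,\ l,\ L+l-S^*)\mapsto(l,\ L+l-S^*,\ L).$$
Afterwards the gap grows by $\Delta$ at each step. Hence
$$\Phi^{10}(L,S,l)=(l,\ L+l-S+8\Delta,\ L),$$
and this gap lies in $[56,89]$. Throughout, all entries lie in $[9.5,89]$ and the load is at most $20.5$.

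By uniform continuity, there is a neighborhood $\mathcal U$ of $g_0$ in which ten successive responses stay within $1/2$ of these iterates in each entry. They therefore take $B_{in}$ into $B_{out}$. By (9), the gaps between successive pairs are at least $\tau-111$. For large $\tau$, each pair thus reaches an idle cell, and its response ends before the next pair arrives. The neighborhood $\mathcal U$ does not depend on $\tau$.

**Choice of $\mathcal G$.** Choose a smooth, compactly supported $D$ with $D(0)=0$ and $D(A)=\ell-A$ whenever $|A-\ell|\le2$, for $\ell\in\{10,20\}$. Choose a smooth $\zeta$ with $\zeta=0$ for $x\le0$ and $\zeta=1$ for $x\ge1$. Put
$$g_\mu=\frac{g_0}{1+\mu\,\zeta(x)D'(y+2)} .$$
Fix $\mu\in(0,1)$ so small that the denominator is positive and $g_\mu$ is interior to both $\mathcal U$ and the given neighborhood.

For $g_\mu$, an isolated inhibition of duration $A\in[9,21]$ evokes a burst of duration $A+\mu D(A)$. Let $\mathcal G$ be an open neighborhood of $g_\mu$, inside both sets, in which this formula is correct to within $\mu/10$ whenever the inhibition reaches an idle cell.

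**Motion between collisions.** Start from a triple in $B_{out}$. While all gaps exceed $30$, each burst is reproduced in isolation. Its distance $e\le1$ from $10$ or $20$ is replaced by at most $(1-\mu)e+\mu/10$. The distance stays at most $1$, and it is at most $1/2$ from some round trip $n_1=n_1(\mu)$ onward.

By (5), the gap after the short burst grows. The gap after the long burst shrinks by between $8$ and $12$ in each round trip. By (9), it starts at $\tau-111$ or more. Its first value not exceeding $45$ is therefore above $33$, and is reached after at least $(\tau-156)/12$ round trips.

If $\tau\ge156+12n_1$, then the long burst, this gap and the following short burst form a triple in $B_{in}$. The argument now repeats. ∎

## 4. Examples

### 4.1. Simple model

The smooth model of [1, Section 4.1] has $f=f_J=3x-x^3+y$ and
$$g=\lambda-\gamma\tanh(\beta(x-\delta))-y,\qquad s(x)=\big[1+e^{-(x-\theta)/\sigma}\big]^{-1}.$$
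The function $g_J$ has the same form, with parameters $\lambda_J,\gamma_J,\beta_J$. We use the coupling parameters of Example 2.1, with $\theta=-1/2$, $\lambda=-2$, $\lambda_J=-4$, $\gamma_J=1$ and any $\beta_J$.

Multiply the time variable of [1] by $\eta=\epsilon\gamma$, and put $\tilde W_i=y_i+2$. With the delays measured in the new time, the equations are
$$
\begin{aligned}
\eta x_i'&=\tilde W_i-(x_i+2)(x_i-1)^2-s(x_J(t-\tau_J))(x_i+50),\\
\tilde W_i'&=-\tanh(\beta(x_i-\delta))-\tilde W_i/\gamma,\\
\eta x_J'&=y_J+3x_J-x_J^3-s_{tot}\,(x_J-8N),\\
\gamma y_J'&=-4-\tanh(\beta_J(x_J-\delta))-y_J .
\end{aligned}\tag{10}
$$

**Theorem 4.1.** *Fix a singular solution of Example 2.1 that satisfies the hypotheses of Theorem 3.2, with activities $u_i$ and loads $W_i$. Give (10) the same initial slow variables. Let the voltages for $t\le0$ be $2$ where the corresponding cell is active and $-2$ where it is silent. Let*
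$$\eta\to0,\qquad\sigma\to0,\qquad\beta\to\infty,\qquad\gamma\to\infty,\qquad\delta\to-2,$$
*at arbitrary relative rates. Then $\tilde W_i\to W_i$ uniformly on compact subsets of $[0,\infty)$, and $s(x_i)\to u_i$ uniformly on those containing no switching time of $u_i$.*

*Proof.* Convergence of signals is meant in the sense just stated. On a bounded time interval, all variables are uniformly bounded, the $\tilde W_i$ are uniformly Lipschitz, and $y_J\in[-5,-3]$.

We use one elementary fact and its mirror image. Suppose that the right side of a voltage equation is bounded below by a positive constant whenever $x\le x_0$. Then $x\ge x_0$ after a time $O(\eta)$, and this persists while the bound holds.

**The $J$-cell.** Where $s_{tot}\to0$, the right side of its voltage equation is at most $-1+o(1)$ for $x_J\ge-1$. So $x_J\le-1$. Where $\liminf s_{tot}\ge1/N$, it is at least $1-o(1)$ for $x_J\le0$. So $x_J\ge0$. The initial value of $x_J$ already satisfies the appropriate inequality.

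It follows that the inhibition converges to $v(t)=u(t-\tau)$ on $[0,\tau)$. It converges on $[0,T+\tau)$ once the $s(x_i)$ converge on $[0,T)$. It now suffices to prove the theorem on an interval where the inhibition converges.

**The loads.** Let $w$ be a uniform limit of a subsequence of $\tilde W_i$. For $x\ge-3$,
$$(x+2)(x-1)^2+x+50\ge31.$$
So on intervals where $v=1$ and $w<31$, we get $x_i\le-3$ and $w'=1$.

The polynomial $(x+2)(x-1)^2$ is nonpositive to the left of $-2$ and nonnegative to the right. So on intervals where $v=0$ and $w\neq0$, the voltage stays locally a fixed distance from $-2$, on the side given by the sign of $w$. There $w'=-\operatorname{sign}w$.

Since $W_i<31$, these rules and the initial value force $w=W_i$. By the Arzelà–Ascoli theorem, $\tilde W_i\to W_i$.

**The activities.** Under inhibition $x_i\le-3$, as just shown.

Just after a release, $W_i>4$, while $(x+2)(x-1)^2\le4$ for $x\le1$. So $x_i$ rises to $1$ or above, which also holds at $t=0$. It cannot cross back while $v=0$ and $W_i>0$, because the right side at $x=1$ is $W_i+o(1)$.

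Finally, consider an interval on which $v=0$ and $W_i=0$. In each fixed subinterval, $x_i$ must eventually take a value at most $-3/2$, since otherwise $W_i'=-1$ there. At $x=-3/2$, the right side is at most $\tilde W_i-25/8$, whatever the inhibition. Hence $x_i$ stays at or below $-3/2$ through the next onset of inhibition.

In all cases $x_i$ stays a fixed distance from $\theta$ on the correct side. Therefore $s(x_i)\to u_i$. ∎

### 4.2. A two-soliton rhythm

In Example 2.1, take $\tau=90$ and $\ell=(20,10)$. Equations (4) and (5) give the following exact values.

| Round trip | Burst | Gap | Burst | Gap |
|---|---|---|---|---|
| 1 | 20 | 34 | 10 | 46 |
| 2 | 20 | 24 | 10 | 56 |
| 3 | 20 | 14 | 10 | 66 |
| 4 | 14 | 10 | 16 | 64 |
| 5 | 10 | 16 | 20 | 54 |
| 6 | 10 | 26 | 20 | 44 |

In the fourth round trip, neither burst has its original duration. In the fifth, both durations have returned in the opposite order. Here
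$$\Omega=\begin{pmatrix}90&20\\20&80\end{pmatrix},\qquad\nu=\frac1{680}(6,7),$$
so the rhythm repeats after $13$ bursts and $680$ time units.

For any two distinct lengths,
$$\frac{\nu_1}{\nu_2}=\frac{\tau-3\ell_2}{\tau+\ell_1-4\ell_2}.$$
By Theorem 3.1(iii), the rhythm is periodic exactly when this number is rational.

## 5. Discussion

A lossless network erases the differences between its $E$-cells within two round trips, yet it keeps a record of their common history forever. The record consists of $k$ real numbers, the soliton lengths, and $k$ can grow linearly with the delay. The durations of individual bursts change during collisions, but the record is recovered whenever the bursts separate. Exact synchrony is therefore compatible with a rhythm that never repeats.

These conclusions have limits. Exact integrability needs (H3), which is not generic. Hypothesis (H1) describes a $J$-cell whose jumps are all forced by its input, as along the antiphase rhythm of [1]. It excludes the long autonomous inhibitory bursts usually assumed in thalamic models. Theorem 3.4 removes (H3) for all time, but only for synchronous singular solutions with two bursts. Theorem 4.1 treats actual solutions with any number of solitons, but only on bounded intervals, and for parameters far from those simulated in [1].

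Two problems remain open. One is to extend Theorem 3.4 to more bursts and to positive $\epsilon$. The other is to determine how the soliton lengths drift in the smooth model when $\gamma$ is large but finite. The coordinates $(\ell,\xi)$ give a natural starting point for an averaging analysis.

## References

1. H. Ryu, S. A. Campbell, Geometric analysis of synchronization in neuronal networks with global inhibition and coupling delays, arXiv:1712.08547; Phil. Trans. R. Soc. A 377 (2019). Numbering refers to the December 2017 version.
2. J. E. Rubin, D. Terman, Geometric analysis of population rhythms in synaptically coupled neuronal networks, Neural Comput. 12 (2000) 597–645.
3. J. E. Rubin, D. Terman, Analysis of clustered firing patterns in synaptically coupled networks of oscillators, J. Math. Biol. 41 (2000) 513–545.
4. J. Foss, A. Longtin, B. Mensour, J. Milton, Multistability and delayed recurrent loops, Phys. Rev. Lett. 76 (1996) 708–711.
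5. C. R. Laing, B. Krauskopf, Theta neuron subject to delayed feedback: a prototypical model for self-sustained pulsing, Proc. R. Soc. A 478 (2022) 20220292.
6. S. Yanchuk, S. Ruschel, J. Sieber, M. Wolfrum, Temporal dissipative solitons in time-delay feedback systems, Phys. Rev. Lett. 123 (2019) 053901.
7. S. Terrien et al., Equalization of pulse timings in an excitable microlaser system with delay, arXiv:1907.11143.
8. J. Mayer Martins, S. V. Gurevich, J. Javaloyes, Excitability and memory in a time-delayed optoelectronic neuron, arXiv:2402.00227.
9. A. Yochelis, C. Beta, N. S. Gov, Excitable solitons: annihilation, crossover, and nucleation of pulses in mass-conserving activator-inhibitor media, arXiv:1907.10264.
10. D. Takahashi, J. Satsuma, A soliton cellular automaton, J. Phys. Soc. Japan 59 (1990) 3514–3519.
11. D. Takahashi, J. Matsukidaira, Box and ball system with a carrier and ultradiscrete modified KdV equation, J. Phys. A 30 (1997) L733.
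12. D. A. Croydon, T. Kato, M. Sasada, S. Tsujimoto, Dynamics of the box-ball system with random initial conditions via Pitman's transformation, arXiv:1806.02147.
13. J. Mada, M. Idzumi, T. Tokihiro, On the initial value problem of a periodic box-ball system, J. Phys. A 39 (2006) L617.
14. A. Kuniba, R. Sakamoto, The Bethe ansatz in a periodic box-ball system and the ultradiscrete Riemann theta function, arXiv:math/0606208.
15. R. Inoue, T. Takenawa, A tropical analogue of Fay's trisecant identity and the ultra-discrete periodic Toda lattice, arXiv:0806.3318.
16. A. N. W. Hone, T. E. Kouloukas, C. Ward, On reductions of the Hirota–Miwa equation, SIGMA 13 (2017) 057.
17. K. Nakata, K. Negishi, H. Matsuoka, K. Maruno, A delay analogue of the box and ball system arising from the ultra-discretization of the delay discrete Lotka–Volterra equation, arXiv:2309.00897.
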